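# Stable solution of sparse equilibrium systems at the cost of multifrontal elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Vavasis showed that an equilibrium system with diagonal weights can be solved with an error that does not depend on the weights. The known direct methods that achieve this for a general constraint matrix $A$ let the weights dictate the elimination order, and so give up sparsity. We show that sparsity can be kept. Given any assembly tree for the $m\times n$ matrix $A$, with fronts of order $k_t$, we solve the system in $O(\sum_t k_t^3)$ floating-point operations. The error is independent of the weights. It is at most the unit roundoff times a fixed polynomial in $m$ and Stewart's condition number of $A$, provided this product is below one. The cost is $O(m^{3/2})$ on two-dimensional grids and $O(m^2)$ on three-dimensional grids, in place of $O(m^3)$. The method turns the equilibrium system into a well-conditioned sparse system with the same tree. For electrical networks on arbitrary graphs we also give a randomized algorithm with weight-independent accuracy and nearly linear running time.

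## 1 Equilibrium systems

Electrical networks, structures, finite element models and interior point methods lead to linear systems of the form

$$\begin{pmatrix} D & -A \\ A^T & 0 \end{pmatrix}\begin{pmatrix}\mathbf x\\ \mathbf y\end{pmatrix}=\begin{pmatrix}\mathbf b\\ \mathbf c\end{pmatrix}, \tag{1}$$

where $A$ is $m\times n$ and $m\ge2$. We work under three assumptions.

**A1.** *The columns of $A$ are linearly independent.*

**A2.** *The matrix $D$ is diagonal with positive entries $d_i$. Their ratios are unrestricted.*

**A3.** *The vector $\mathbf c$ is zero, and $\mathbf y$ is the unknown to be computed.*

Write $W=D^{-1}$, and call $w_i=1/d_i$ the *weight* of row $i$. Eliminating $\mathbf x$ gives

$$\mathbf y=-(A^TWA)^{-1}A^TW\mathbf b. \tag{2}$$

Vavasis [1992] calls an algorithm **stable** if its error is at most $u\,f(A)\,\|\mathbf b\|$, where $u$ is the unit roundoff and $f$ does not involve $D$. He showed that the textbook algorithms fail this test, and he constructed one that passes it.

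In applications $A$ is large and sparse, and the textbook algorithms are used because they exploit this. The stable algorithms begin by choosing rows in order of weight, an order unrelated to the sparsity pattern. In his fifth open question, Vavasis asked whether his method could be carried out implicitly, and whether stability could be combined with separator-based sparsity.

We answer both questions affirmatively, for every sparsity pattern and without assumptions on signs. The following operation counts are special cases of Theorem 2.

| Structure of $A$ | Dense stable methods | This paper | Each further $\mathbf b$ |
|---|---|---|---|
| Bandwidth $\beta$ | $O(mn^2)$ | $O(m\beta^2)$ | $O(m\beta)$ |
| Two-dimensional grid | $O(m^3)$ | $O(m^{3/2})$ | $O(m\log m)$ |
| Three-dimensional grid | $O(m^3)$ | $O(m^2)$ | $O(m^{4/3})$ |

These are the usual counts for band and nested dissection factorization of the unweighted problem (George [1973]). As with the dense methods, the working precision must be adequate for the condition number of $A$ defined below.

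Section 2 states the main result, and Section 3 compares it with earlier work. Section 4 constructs a basis for the range of $A$ that respects both the weights and the sparsity. Section 5 derives a well-conditioned sparse system from this basis, and Section 6 computes that system in floating point. Section 7 treats networks. Section 8 removes A3 and relaxes A2.

## 2 The norm bound and the main result

Norms are 2-norms unless marked otherwise. We write $X[F]$ for the rows of a matrix or vector $X$ indexed by $F$.

**Theorem 1** (Stewart [1989], Todd [1990]). *Under A1, the supremum $\chi_A$ of $\|(A^TWA)^{-1}A^TW\|$ over all positive diagonal $W$ is finite.*

Our condition number is $K=\|A\|\chi_A\ge1$. It bounds the usual condition number of $A$, and also the norm of the projection

$$P=A(A^TWA)^{-1}A^TW .$$

Suppose $A[F]$ is square and nonsingular. Letting the weights outside $F$ tend to zero gives

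$$\|A[F]^{-1}\|\le\chi_A. \tag{3}$$

We describe sparsity by an **assembly tree** $\mathcal T$. This is a rooted tree whose leaves are the rows of $A$. Its internal nodes are called *fronts*, and each has at least two children. Let $E_t$ be the set of rows below a node $t$.

For a front $t$, let $\partial_t$ be the set of columns having nonzeros both inside and outside the rows $E_t$. For a leaf, let $\partial_t$ be the support of its row. Throughout, $s$ ranges over the children of $t$. Put $V_t=\bigcup_s\partial_s$. The *order* of the front is

$$k_t=|V_t|+\#\{\text{children that are leaves}\}+\sum_{s\text{ a front}}|\partial_s| .$$

Define $\operatorname{work}(\mathcal T)=\sum_t k_t^3$ and $\operatorname{size}(\mathcal T)=\sum_t k_t^2$. Up to constants, these bound the time and storage of multifrontal QR factorization.

For a band matrix, adding the rows $\beta$ at a time gives $k_t=O(\beta)$. Consider next a square or cubic grid of dimension $d$, with a bounded number of rows and columns per cell and couplings only between neighboring cells. Recursive bisection gives $k_t=O(|E_t|^{(d-1)/d})$. This accounts for the table in Section 1.

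We use the standard model of floating-point arithmetic, without overflow or underflow. As is customary, we charge $O(k^3)$ operations for a backward stable eigendecomposition of a symmetric matrix of order $k$.

**Theorem 2.** *There are an absolute constant $\alpha$ and a deterministic algorithm with the following property. Assume A1–A3 and $u\le(mK)^{-\alpha}$. Given $A$, $D$, $\mathbf b$ and any assembly tree $\mathcal T$, the algorithm returns $\hat{\mathbf y}$ with*

$$\|\hat{\mathbf y}-\mathbf y\|\le u\,(mK)^\alpha\,\frac{\|\mathbf b\|}{\|A\|}. \tag{4}$$

*It uses $O(\operatorname{work}(\mathcal T))$ operations and $O(\operatorname{size}(\mathcal T))$ storage. Each further right-hand side costs $O(\operatorname{size}(\mathcal T))$ operations.*

The algorithm uses one working precision and does not need to know $K$. For totally unimodular matrices $K$ is polynomial in $m$. For other sparse matrices it can be exponentially large, and then (4) calls for correspondingly high precision. We have not optimized $\alpha$.

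For the analysis we scale $A$ so that $\|A\|=1$. A number or matrix is **moderate** if its norm is at most $(mK)^{O(1)}$, and **small** if its norm is at most $u(mK)^{O(1)}$. All these exponents are absolute. Only a fixed number of such estimates are ever chained together, and in recursions along the tree we check explicitly that errors add.

The algorithm uses the tolerance $\tau=\sqrt u$. When $\alpha$ is large enough, every small quantity below is less than $\tau/2$, and the reciprocal of every moderate quantity exceeds $2\tau$.

We use the backward stability of Householder QR in the following form (Higham [2002], Chapters 19 and 20). The computed orthogonal factor of $X$ is within a small distance of an exact orthogonal factor of $X+\Delta X$, where $\|\Delta X\|/\|X\|$ is small. Hence, if $X$ has moderate condition number, linear systems, least-squares problems and minimum-norm problems are solved with error a small multiple of the norm of the right-hand side divided by $\|X\|$. Every inverse below is applied in this way.

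## 3 The existing algorithms

The hybrid method of Vavasis [1992] finds the basis of rows of greatest weight. It then solves a system of order $m$ containing the scaled fundamental nullspace basis. The scaling is harmless because each nonbasic row depends only on basic rows that are at least as heavy. We rely on this observation throughout. It also underlies the preconditioner analyzed by Monteiro, O'Neal and Tsuchiya [2004]. Vavasis [1996] extended the hybrid approach to finite elements.

Hough and Vavasis [1997] obtained a stable $O(mn^2)$ method from pivoted QR factorization with a test for dependence. Wei and Liu [2007] use a related row-block factorization. Row-wise backward stability, a different property, is also obtained by pivoting (Cox and Higham [1998]), and Barlow [1985] noted how expensive such pivoting is for sparse problems. The iterative method of Bobrovnikova and Vavasis [2001] retains sparsity, but it groups the weights into layers and solves a system whose size grows with the number of layers.

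For network matrices, subtraction-free elimination in the style of Grassmann, Taksar and Heyman [1985] is accurate in any order. This depends on a sign pattern that general $A$ lacks. We know of no earlier stable method for general $A$ with the cost in Theorem 2. Scott and Tůma [2025] survey sparse least squares, including the multifrontal method.

Several of our tools have precedents. Representing a subspace by minimal states on a tree is standard in coding theory (Forney [2003]). Nested bases, and their embedding in larger sparse systems, are used for hierarchical matrices (Chandrasekaran et al. [2006], Ho and Greengard [2014]). Passing a few undecided edges up a separator tree is a known device for minimum spanning trees (Eppstein et al. [1996]). What we add is a nested basis in which every factor respects the order of the weights, together with a way to compute it without compounding errors.

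## 4 Graded bases

This section uses exact arithmetic. Let $L$ be the range of $A$ and $\Pi$ the orthogonal projector onto $L$. For a set $E$ of rows, let $\Pi_E$ be the corresponding principal submatrix, and define

$$L^+(E)=\{\mathbf z[E]:\mathbf z\in L\},\qquad L^-(E)=\{\mathbf z[E]:\mathbf z\in L,\ \mathbf z\text{ vanishes outside }E\}.$$

Call $J$ a *coordinate set* for a subspace if restriction to $J$ maps the subspace bijectively onto $\mathbb R^J$. The first lemma is a standard consequence of (3).

**Lemma 1.** *(a) If $J$ is a coordinate set for $L^+(E)$ or $L^-(E)$, then $\|\mathbf z\|\le K\|\mathbf z[J]\|$ on that subspace.*

*(b) The kernel of $\Pi_E$ is $L^+(E)^\perp$, and its eigenspace for $1$ is $L^-(E)$. Its other eigenvalues lie in $[K^{-2},1-K^{-2}]$.*

*Proof.* For $L$ itself, (a) follows from (3). For $L^+(E)$, extend $J$ to a basis of rows. The vector of $L$ that equals $\mathbf z$ on $J$ and vanishes on the added rows restricts to $\mathbf z$, so the bound carries over. For $L^-(E)$, adjoin to $J$ a maximal independent set of rows outside $E$. This gives a basis of rows, and the zero extension of $\mathbf z$ vanishes on the added rows.

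For (b), let $Q$ be an orthonormal basis of $L$, so that $\Pi_E=Q[E]Q[E]^T$. The two eigenspaces are immediate. We have just seen that every unit vector of $L^+(E)$ extends to a vector of $L$ of norm at most $K$. Thus the nonzero singular values of $Q[E]$ are at least $1/K$. The same holds for the complement $E'$ of $E$, and $Q[E]^TQ[E]=I-Q[E']^TQ[E']$. ∎

Number the rows so that $w_1\ge\dots\ge w_m$. The *leading index* of a nonzero vector is the position of its first nonzero entry. For a subspace $X$, let $\operatorname{lead}(X)$ be the set of leading indices of its nonzero vectors. This is a coordinate set for $X$. If $X$ is the range of a matrix, it consists of the rows that are not combinations of earlier rows.

For $j\in\operatorname{lead}(X)$, the *echelon vector* of index $j$ is the vector of $X$ that is $1$ at $j$ and $0$ on the rest of $\operatorname{lead}(X)$. Its leading index is $j$. A matrix with rows and columns labeled by elements of $\{1,\dots,m\}$ is **graded** if its $(i,j)$ entry is zero whenever $i<j$.

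For a front put $L_t^\pm=L^\pm(E_t)$. For a leaf put $L_t^-=\{0\}$ and $L_t^+=\mathbb R$. Then

$$\bigoplus_s L_s^-\ \subset\ L_t^-\ \subset\ L_t^+\ \subset\ \bigoplus_s L_s^+. \tag{5}$$

Define

$$C_t=\operatorname{lead}(L_t^-),\qquad R_t=\operatorname{lead}(L_t^+)\setminus C_t ,$$

and, for a front,

$$S_t=\bigcup_s R_s,\qquad B_t=C_t\setminus\bigcup_s C_s .$$

By (5), $B_t$ and $R_t$ are disjoint subsets of $S_t$. The sets $B_t$ partition $B=\operatorname{lead}(L)$, the basis of greatest weight. One may think of $C_t$ as the rows of $E_t$ already known to be in $B$, and of $R_t$ as those still undecided. At the root, $R_t$ is empty.

Let the columns of $H_t$ be the echelon vectors of $L_t^+$ with indices in $R_t$. At a leaf $H_t=1$. For a front, let the columns of $\Phi_t$ be the echelon vectors of $L_t^-$ with indices in $B_t$. Both matrices are graded, and both have norm at most $K$ by Lemma 1. Let $\Phi$ be the $m\times n$ matrix collecting all the $\Phi_t$, extended by zeros. Its columns have distinct leading indices, so it is a graded basis of $L$.

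Each $\mathbf z\in L_t^+$ has a unique decomposition

$$\mathbf z=\mathbf z^-+H_t\mathbf g,\qquad \mathbf z^-\in L_t^- .$$

Here $\mathbf z^-$ agrees with $\mathbf z$ on $C_t$, and $\mathbf g=(\mathbf z-\mathbf z^-)[R_t]$. We call $\mathbf g$ the **state** of $\mathbf z$ at $t$. Lemma 1 gives $\|\mathbf g\|\le2K\|\mathbf z\|$.

The **transfer matrix** of a front is

$$Y_t=[\Phi_t,H_t][S_t].$$

It is graded and has norm at most $2K$. Its rows $B_t$ are $[I,0]$, and its rows $R_t$ have the form $[*,I]$.

A bar will denote assembly over the children: $\bar{\mathbf g}_t$ stacks the vectors $\mathbf g_s$, and $\bar H_t=\operatorname{diag}(H_s)$. Given vectors $\boldsymbol\zeta_t\in\mathbb R^{B_t}$, consider the downward recursion

$$\bar{\mathbf g}_t=Y_t\begin{pmatrix}\boldsymbol\zeta_t\\ \mathbf g_t\end{pmatrix}. \tag{6}$$

**Lemma 2.** *(a) We have $[\Phi_t,H_t]=\bar H_tY_t$. For each proper descendant $q$ of $t$, the map from $(\boldsymbol\zeta_t,\mathbf g_t)$ to $\mathbf g_q$ in (6) is $[\Phi_t,H_t][R_q]$. In particular, the values at the leaves are $\Phi\boldsymbol\zeta$.*

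*(b) The matrices $\Phi$ and $\Phi[B]^{-1}$ are moderate.*

*Proof.* Each column of $[\Phi_t,H_t]$ lies in $\bigoplus_sL_s^+$ and vanishes on every $C_s$. Its restriction to $E_s$ is therefore $H_s$ times its entries on $R_s$. This is the first identity. If $q$ lies at or below the child $s$, taking rows $R_q$ gives

$$[\Phi_t,H_t][R_q]=H_s[R_q]\,Y_t[R_s].$$

Since $H_s[R_s]=I$, induction along the path from $q$ to $t$ proves (a).

Each column of $\Phi$ has norm at most $K$, so $\Phi$ is moderate. Let $\mathbf z=\Phi\boldsymbol\zeta$. By (a), $\mathbf z[E_t]$ equals $H_t\mathbf g_t$ plus terms $\Phi_q\boldsymbol\zeta_q$ from fronts at or below $t$. Those terms lie in $L_t^-$, so $\mathbf g_t$ is the state of $\mathbf z[E_t]$. Because $Y_t[B_t]=[I,0]$, every entry of $\boldsymbol\zeta$ is an entry of some state. Hence

$$\|\boldsymbol\zeta\|\le2K\sqrt n\,\|\mathbf z\|\le2K^2\sqrt n\,\|\mathbf z[B]\|.\qquad∎$$

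Part (a) says that a product of transfer matrices along a path is bounded by $2K$, however long the path is.

## 5 A sparse hybrid system

For a graded matrix $X$, define $X^\sharp$ by

$$X^\sharp_{ij}=\frac{w_i}{w_j}X_{ij}.$$

Wherever $X_{ij}\ne0$ the ratio is at most one, so $|X^\sharp|\le|X|$ entrywise. The operation $\sharp$ commutes with products and inverses. Applying it to each transfer matrix lets the weights pass through the tree without ever producing a large number.

Introduce unknowns $\boldsymbol\zeta_t\in\mathbb R^{B_t}$ at the fronts and $\mathbf g_t,\mathbf h_t\in\mathbb R^{R_t}$ at all nodes. The **sparse hybrid system** is

$$\bar{\mathbf g}_t-Y_t\begin{pmatrix}\boldsymbol\zeta_t\\ \mathbf g_t\end{pmatrix}=\mathbf 0\qquad(t\text{ a front}), \tag{7}$$

$$(Y_t^\sharp)^T\bar{\mathbf h}_t-\begin{pmatrix}\mathbf 0\\ \mathbf h_t\end{pmatrix}=\mathbf 0\qquad(t\text{ a front}), \tag{8}$$

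$$h_i-g_i=b_i\qquad(i\text{ a leaf}). \tag{9}$$

Both the number of equations and the number of unknowns equal $n+2\sum_t|R_t|$, with the sum over all nodes. Let $M$ be the coefficient matrix. Let $\mathbf z$ and $\mathbf h$ be the $m$-vectors of leaf values $g_i$ and $h_i$.

**Theorem 3.** *For every positive diagonal $D$, both $M$ and $M^{-1}$ are moderate. The solution of (7)–(9) has $\mathbf z=A\mathbf y$ and $\mathbf h=D\mathbf x$, where $(\mathbf x,\mathbf y)$ solves (1) with $\mathbf c=\mathbf 0$.*

*Proof.* The bound on $M$ follows from $\|Y_t\|\le2K$ and $|Y_t^\sharp|\le|Y_t|$. To bound the inverse, take any values of the unknowns whose image under $M$ has norm at most one. We show that all these values are moderate.

Substitute (7) down the tree. By Lemma 2(a), each $\boldsymbol\zeta_t$ and each right-hand side reaches a lower node through a matrix of norm at most $K$. Thus $\mathbf z-\Phi\boldsymbol\zeta$ is moderate, and all the $\mathbf g_t$ are moderate once $\boldsymbol\zeta$ is.

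Equations (8) are the transposed recursion with each $Y_t$ replaced by $Y_t^\sharp$. Their products along paths are therefore the transposes of the matrices $([\Phi_t,H_t][R_q])^\sharp$, which are moderate. Substituting up the tree shows that $(\Phi^\sharp)^T\mathbf h$ is moderate, and that all the $\mathbf h_t$ are moderate once $\mathbf h$ is.

By (9), $\mathbf h-\mathbf z$ is moderate. We conclude that

$$\mathbf f=(\Phi^\sharp)^T\Phi\boldsymbol\zeta$$

is moderate, and it remains only to bound $\boldsymbol\zeta$.

The matrix $\Phi[B]$ is lower triangular, so its inverse is graded. Hence $\Phi^\sharp[B]^{-1}=(\Phi[B]^{-1})^\sharp$ is moderate by Lemma 2(b). There is thus a moderate vector $\mathbf v$, supported on $B$, with $(\Phi^\sharp)^T\mathbf v=\mathbf f$. Now $(\Phi^\sharp)^T$ is a row scaling of $\Phi^TW$, so

$$\Phi^TW(\Phi\boldsymbol\zeta-\mathbf v)=\mathbf 0 .$$

This says that $\Phi\boldsymbol\zeta=P\mathbf v$. Since $\|P\|\le K$, the vector $\Phi\boldsymbol\zeta$ is moderate, and so is $\boldsymbol\zeta$ by Lemma 2(b). This proves that $M$ is nonsingular with moderate inverse.

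For the actual right-hand side, the same substitutions give $\mathbf z\in L$, $\mathbf h=\mathbf z+\mathbf b$ and $\Phi^TW\mathbf h=\mathbf 0$. These are the equations (1) for $A\mathbf y$ and $D\mathbf x$. ∎

Because $M$ is well-conditioned, it tolerates arbitrary small perturbations. It therefore suffices to compute each $Y_t$ with small absolute error and with exact zeros in the positions $i<j$.

## 6 Obtaining the transfer matrices

There are two stages. The first depends only on $A$. The second depends also on the order of the weights.

Let $U_t$ be an orthonormal basis for the orthogonal complement of $L_t^-$ in $L_t^+$, with $U_t=1$ at a leaf. It has $|R_t|$ columns. For a front, let $N_t$ be an orthonormal basis for the orthogonal complement of $\bigoplus_sL_s^-$ in $L_t^-$. By (5),

$$[N_t,U_t]=\bar U_tO_t \tag{10}$$

for a matrix $O_t$ with orthonormal columns and $|S_t|$ rows.

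### 6.1 The orthogonal stage

We first recall multifrontal Householder QR. Each leaf passes its row to its parent. A front stacks the matrices it receives, places the columns $V_t\setminus\partial_t$ first, and computes a thin QR factorization. It keeps the first $|V_t\setminus\partial_t|$ rows of the triangular factor. It passes up the remaining rows, of which there are at most $|\partial_t|$.

Let $F_t=[F_t',F_t'']$ be the exactly orthonormal factor given by the backward error analysis, split in the same way. Set $X_t=1$ at the leaves and

$$[Q_t,X_t]=\bar X_tF_t$$

at the fronts. These matrices have orthonormal columns and are not formed.

The backward error at front $t$, multiplied by $\bar X_t$, is a perturbation of $A$ of the same norm. These perturbations add. Consequently the $Q_t$, extended by zeros, form an orthonormal basis for the range of a small perturbation of $A$. Its projector $\tilde\Pi$ differs from $\Pi$ by a small matrix. The same argument shows that the facts about QR quoted in Section 2 hold for the multifrontal factorization of any matrix of full column rank.

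**Lemma 3.** *For every front, $|R_t|\le|\partial_t|$ and $|S_t|\le k_t$. In $O(\operatorname{work}(\mathcal T))$ operations we can compute matrices $\hat O_t$ such that, for some choice of the bases $U_t$ and $N_t$, every $\hat O_t-O_t$ is small.*

*Proof.* Start with an empty matrix $\Gamma_t$ at the root. Going down the tree, put

$$\Sigma_t=F_t'F_t'^T+F_t''\Gamma_tF_t''^T,$$

and let $\Gamma_s$ be the diagonal block of $\Sigma_t$ belonging to child $s$. Induction from the root gives

$$\tilde\Pi_{E_t}=\sum_{q\le t}Q_qQ_q^T+X_t\Gamma_tX_t^T,\qquad \Sigma_t=\bar X_t^T\tilde\Pi_{E_t}\bar X_t. \tag{11}$$

The sum is over fronts at or below $t$, and $X_t$ is orthogonal to all these $Q_q$.

In floating point, one step of this recursion takes an error $e$ to at most $(1+\eta_0)e+\eta_0$, with $\eta_0$ small. There are fewer than $m$ steps. The computed matrices $\hat\Gamma_t$ and $\hat\Sigma_t$ therefore have error at most $2m\eta_0$.

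For each front, let $\hat\Omega_t$ hold the computed eigenvectors of $\hat\Gamma_t$ whose eigenvalues lie in $[\tau,1-\tau]$. Put $\hat\Omega_t=1$ at the leaves. By (11) and Lemma 1(b), every computed eigenvalue is within a small distance of $0$, of $1$, or of $[K^{-2},1-K^{-2}]$. The test therefore selects exactly the last group.

We use the theorem of Davis and Kahan [1970] in this form: a small symmetric perturbation changes by a small amount any spectral projector whose eigenvalues are at least $K^{-2}$ away from the rest. It follows that $X_t\hat\Omega_t$ is within a small distance of an orthonormal basis for the complement of $L_t^-$ in $L_t^+$. Take this basis as $U_t$. Since $X_t$ has at most $|\partial_t|$ columns, the dimension bounds follow.

Write $\Omega=\operatorname{diag}(\hat\Omega_s)$. Then $\bar X_t\Omega-\bar U_t$ is small. Hence

$$\Omega^T\hat F_t''\hat\Omega_t-\bar U_t^TU_t\qquad\text{and}\qquad \Omega^T\hat\Sigma_t\Omega-\bar U_t^T\Pi_{E_t}\bar U_t$$

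are small. The first approximation gives the second block column of $O_t$.

The orthogonal complement of the range of $\bar U_t$ is the sum of $\bigoplus_sL_s^-$ and $(\bigoplus_sL_s^+)^\perp$. By (5) and Lemma 1(b), both consist of eigenvectors of $\Pi_{E_t}$. Thus $\bar U_t^T\Pi_{E_t}\bar U_t$ is the restriction of $\Pi_{E_t}$ to an invariant subspace, and it has the same spectral gaps. Its eigenspace for $1$ is the range of $\bar U_t^TN_t$. The computed eigenvectors of $\Omega^T\hat\Sigma_t\Omega$ with eigenvalues above $1-\tau$ therefore give the first block column of $O_t$, with small error, for a suitable choice of $N_t$.

Each front requires a fixed number of dense operations on matrices of order at most $k_t$. ∎

### 6.2 The graded stage

Let the columns of $T_t$ be the states of the columns of $U_t$. Then the state of any $\mathbf z\in L_t^+$ is $T_tU_t^T\mathbf z$, and $\|T_t\|\le2K$. At a leaf $T_t=1$.

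Define $Z_t=[\bar Z_t,N_t]$, with $Z_t$ empty at the leaves. This is an orthonormal basis of $L_t^-$, so $\|Z_t[C_t]^{-1}\|\le K$. The definition of a state gives

$$T_t=U_t[R_t]-Z_t[R_t]\,Z_t[C_t]^{-1}\,U_t[C_t]. \tag{12}$$

The algorithm works with the matrix

$$G_t=\bar T_tO_t=[G_t^-,G_t^+],$$

split as in (10). Its rows are labeled by $S_t$.

**Lemma 4.** *We have $G_t=Y_t\Theta_t$, where*

$$\Theta_t=\begin{pmatrix}G_t^-[B_t]&G_t^+[B_t]\\0&T_t\end{pmatrix}.$$

*The matrices $\Theta_t$, $G_t^-[B_t]$ and $G_t[B_t\cup R_t]$ are moderate and have moderate inverses. The leading indices of the ranges of $G_t^-$ and $G_t$ are $B_t$ and $B_t\cup R_t$. Finally,*

$$T_t=G_t^+[R_t]-G_t^-[R_t]\,G_t^-[B_t]^{-1}\,G_t^+[B_t]. \tag{13}$$

*Proof.* The space $L_t^-$ is the direct sum of $\bigoplus_sL_s^-$ and the range of $\Phi_t$. Hence, modulo columns in $\bigoplus_sL_s^-$,

$$[N_t,U_t]\equiv[\Phi_t,H_t]\,\Theta_t$$

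for a block upper triangular matrix $\Theta_t$ with last block $T_t$. Taking states at the children and using Lemma 2(a) gives $G_t=Y_t\Theta_t$. Since $Y_t[B_t]=[I,0]$, the first block row of $\Theta_t$ is $G_t[B_t]$.

Multiplying the congruence by $[N_t,U_t]^T$ gives $\Theta_t^{-1}=[N_t,U_t]^T[\Phi_t,H_t]$, which has norm at most $2K$. The remaining claims follow because $Y_t$ is graded and $Y_t[B_t\cup R_t]$ is block lower triangular with identity diagonal blocks. ∎

Process the fronts from the leaves upward, as follows.

1. Form $\hat G_t=\operatorname{diag}(\hat T_s)\hat O_t$.
2. Scan the rows of $\hat G_t^-$ in order of decreasing weight, maintaining a Householder factorization of the accepted rows. Accept a row if its computed distance from their span exceeds $\tau$. The accepted rows form $B_t$. Scan $\hat G_t$ in the same way to obtain $B_t\cup R_t$.
3. Compute $\hat T_t$ from (13).
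4. Compute $\hat Y_t=\hat G_t\hat\Theta_t^{-1}$, and set its entries in positions $i<j$ to zero.

This costs $O(k_t^3)$ operations, including the comparisons needed to sort $S_t$. A step-by-step forward analysis would lose a power of $K$ at each level of the tree. The next proof avoids this by moving the errors back to the orthonormal bases, where they only add.

**Lemma 5.** *The algorithm finds the correct index sets, and every $\hat Y_t-Y_t$ is small.*

*Proof.* Let $\eta$ be a small bound on all the errors $\|\hat O_t-O_t\|$. We first fix constants that do not depend on the front.

By Lemma 4 there is a $\rho>0$, with $1/\rho$ moderate, having the following property. Suppose the index sets are correct and $\|\hat T_s-T_s\|\le\rho$ at the children. Then all matrices in steps 1 and 3, including the inverse, are moderate. The rounding errors of these two steps are then small. Thus $\hat T_t$ is the exact Schur complement (13) of a matrix

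$$\operatorname{diag}(\hat T_s)\hat O_t+\Delta_t,\qquad\|\Delta_t\|\le\delta, \tag{14}$$

where $\delta$ is small and is the same for all fronts. The error of step 3 has been placed in the block corresponding to $G_t^+[R_t]$. Put

$$\delta'=16m^2K^2(\eta+\delta).$$

This is small, and in particular $\delta'\le\rho$. We prove by induction that the index sets at $t$ are correct and that $\|\hat T_t-T_t\|\le\delta'$.

Assume this below $t$. Then $\hat G_t-G_t$ is small. Consider either scan, and suppose its decisions so far are correct. By Lemma 4, any set of rows that should be accepted has a moderate right inverse. If the next row should be accepted, its distance from the span is thus at least the reciprocal of a moderate number. Otherwise it is a combination of accepted rows with moderate coefficients, and its computed distance is small. The tolerance $\tau$ separates the two cases. So the index sets are correct, and (14) holds at $t$.

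Define perturbed bases, starting from the exact ones at the leaves, by

$$[\tilde N_t,\tilde U_t]=\operatorname{diag}(\tilde U_s)\hat O_t+\Delta_t,\qquad \tilde Z_t=[\operatorname{diag}(\tilde Z_s),\tilde N_t].$$

Here $\Delta_t$ occupies the rows $S_t$ and is extended by zeros. The error $e_t=\|[\tilde N_t,\tilde U_t]-[N_t,U_t]\|$ satisfies

$$e_t\le(1+\eta)\max_se_s+\eta+\delta .$$

Hence $e_t\le2m(\eta+\delta)$. Both $\tilde Z_t-Z_t$ and $\tilde U_t-U_t$ therefore have norm at most $\epsilon=2m^2(\eta+\delta)$. In particular, $\|\tilde Z_t[C_t]^{-1}\|\le2K$.

We claim that $\hat T_t$ is given exactly by (12) with $\tilde Z_t,\tilde U_t$ in place of $Z_t,U_t$. We may include this claim in the induction. In $[\tilde Z_t,\tilde U_t]$, first eliminate with the pivot blocks $\tilde Z_s[C_s]$. The perturbation $\Delta_t$ vanishes on their rows. By the claim for the children, what remains in the rows $S_t$ is exactly (14). Eliminating next with the rows $B_t$ leaves $\hat T_t$ in the rows $R_t$. The two eliminations together use the pivot block $\tilde Z_t[C_t]$, which proves the claim.

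In (12), the inverse has norm at most $K$ and changes by at most $2K^2\epsilon$. The other factors have norm at most one and change by at most $\epsilon$. Therefore

$$\|\hat T_t-T_t\|\le8K^2\epsilon=\delta',$$

and the induction is complete.

By Lemma 4, step 4 now computes $Y_t$ with small error. The entries set to zero are zero in $Y_t$, so this increases no entrywise error. The result of step 4 is not used at other fronts. ∎

*Proof of Theorem 2.* Compute the $\hat Y_t$ as above. Form $\hat Y_t^\sharp$ by multiplying each entry with $i\ge j$ by $d_j/d_i\le1$. Its error is small, so we obtain $M$ with small error.

Assign to front $t$ its equations (7) and (8), and the equations (9) of its leaf children. These are $O(k_t)$ equations in $O(k_t)$ unknowns. The equations at or below $t$ share only $\mathbf g_t$ and $\mathbf h_t$ with the other equations. Thus $M$ has an assembly tree with the same fronts, of orders $O(k_t)$.

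Solve the system by multifrontal QR. By Theorem 3, the computed $\mathbf z$ differs from $A\mathbf y$ by a small multiple of $\|\mathbf b\|$. Recover $\mathbf y$ by unweighted least squares, using the factorization of $A$ from Section 6.1. Since $A$ has condition number at most $K$, this gives (4). Only the last two solves involve $\mathbf b$, and they cost $O(\operatorname{size}(\mathcal T))$. ∎

**Remark.** Section 4 also yields a nullspace basis that is both sparse and well-conditioned after scaling. Coordinate sets for $L^\perp$ are the complements of bases of rows. They obey the bound of Lemma 1(a), and the numbers $|R_t|$ are the same for $L^\perp$ as for $L$. Apply the construction to $L^\perp$ with the roles of $D$ and $W$ exchanged. The resulting basis $Z$ has at most $\sum_tk_t|E_t|$ nonzeros. After column scaling, $DZ$ is $Z^\sharp$, whose condition number is moderate by the argument in Theorem 3. On two-dimensional grids the count is $O(m^{3/2})$. This is the bound that Stern and Vavasis [1993] obtained for planar graphs without regard to weights.

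## 7 RNAI matrices

Let $A$ now be the reduced node-arc incidence (RNAI) matrix of a connected graph, so that $\mathbf y$ holds the node voltages and $\mathbf b$ the battery voltages. Here one can be fast even when the graph has no small separators.

We use the solver of Spielman and Teng [2014] in the form stated by Farfan, Ghadiri and Yang [2025, Corollary 1.7]. Suppose a nonsingular grounded Laplacian has $N$ nonzeros, and that it and the right-hand side $\mathbf f$ have integer entries of magnitude at most $U$. Then a solution with error at most $\epsilon'\|\mathbf f\|$ can be found with probability at least $1-p$ in $N\operatorname{polylog}(NU/(\epsilon'p))$ bit operations.

This cost depends on the range of the weights. So does the cost of the almost-linear solver in the latter paper, which gives the stronger guarantee of entrywise relative accuracy for nonnegative right-hand sides. For the error measure of this paper, the dependence can be removed. Processing weights in overlapping windows is a familiar idea from graph sparsification (Benczúr and Karger [2015]).

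**Theorem 4.** *Let $A$ be an RNAI matrix of a connected graph with $m$ arcs. Assume A2 and A3, let $D$ and $\mathbf b$ have floating-point entries, and let $0<\epsilon<1/2$. A randomized algorithm returns, with probability at least $1-\epsilon$, a vector satisfying*

$$\|\hat{\mathbf y}-\mathbf y\|_\infty\le\epsilon\|\mathbf b\|_\infty .$$

*It uses $m\operatorname{polylog}(m/\epsilon)$ bit operations and $O(m\log m)$ operations on the exponents of the data.*

*Proof.* The *spread* of a voltage vector is its largest entry minus its smallest, with ground included. We use two facts about a connected network with at most $m$ arcs.

(i) If there are no current sources and all batteries are at most $\Delta$ in magnitude, the spread is at most $m\Delta$. Otherwise two consecutive voltages in sorted order differ by more than $\Delta$. All currents across the corresponding cut then flow the same way, contradicting conservation. (Compare Theorem 4 of Vavasis [1992].)

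(ii) If there are no batteries, the flow is acyclic. Hence no arc carries more than the total injected current.

Scale so that $1/2<\|\mathbf b\|_\infty\le1$. Let $\theta$ be the least power of two with $\theta\ge64m^5/\epsilon$. *Band* $k$ consists of the arcs with $\theta^{-k-1}<w_i\le\theta^{-k}$.

Process the nonempty bands from heavy to light. Before band $k$, the nodes are grouped into clusters, namely the components formed by the heavier bands. The voltage differences inside each cluster have already been fixed. Contract the clusters and adjust the batteries by these differences. Solve the network formed by bands $k$ and $k+1$ alone, one component at a time. Then merge clusters along the arcs of band $k$, and fix their relative voltages at the computed values. When one cluster remains, these values define $\hat{\mathbf y}$.

Let $\mathbf y'$ be the exact minimizer of $\|W^{1/2}(A\mathbf y+\mathbf b)\|$ subject to the differences fixed before a given step. Let $\mathbf y''$ be the minimizer after that step. We show that $\mathbf y''-\mathbf y'$ has spread at most $32m^4/\theta$. There are at most $m$ steps, so the total error will be at most $\epsilon/2$.

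By induction and (i), $\mathbf y'$ has spread at most $m+1$. Thus $\|A\mathbf y'+\mathbf b\|_\infty\le4m$, and the arcs in bands $k+2$ and beyond carry total current at most $4m^2\theta^{-k-2}$.

The difference between $\mathbf y'$ and the exact solution of the two-band network is a battery-free response to those currents. By (ii), it changes the voltage across an arc of band $k$ by at most $4m^2/\theta$. We solve accurately enough to add at most the same amount. Write $\sigma=8m^2/\theta$ for the sum.

The new constraints are therefore satisfied by $\mathbf y'+\mathbf s$ for some $\mathbf s$ with $\|\mathbf s\|_\infty\le m\sigma$. Write $\mathbf y''=\mathbf y'+\mathbf s+\mathbf v$, where $\mathbf v$ is constant on the new clusters. Since $\mathbf y'$ is stationary under such variations, $\mathbf v$ minimizes $\|W^{1/2}A(\mathbf v+\mathbf s)\|$. It is thus the voltage vector of the contracted network with batteries $A\mathbf s$. By (i) its spread is at most $2m^2\sigma$. So $\mathbf y''-\mathbf y'$ has spread at most $4m^2\sigma=32m^4/\theta$, as required.

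In each two-band network the weights lie within a factor $\theta^2$ of each other, and the batteries are $O(m)$. Each grounded Laplacian therefore has condition number $\theta^{O(1)}$. It suffices to round the data to $O(\log\theta)$ bits and call the solver with accuracy $\theta^{-O(1)}$ and failure probability $\epsilon/(2m)$. Each arc takes part in at most two calls.

Store each voltage in fixed point, relative to a representative of its cluster. Updating the smaller cluster at each merge takes $O(m\log m)$ exact additions in total. Sorting the exponents determines the bands. ∎

## 8 Generalizing the problem

We return to general $A$ and first remove A3. Write the solution of (1) as

$$\mathbf x=\Xi_{11}\mathbf b+\Xi_{12}\mathbf c,\qquad \mathbf y=\Xi_{21}\mathbf b+\Xi_{22}\mathbf c .$$

The blocks are

$$\Xi_{11}=W(I-P),\qquad \Xi_{22}=(A^TWA)^{-1},\qquad \Xi_{21}=-\Xi_{12}^T=-\Xi_{22}A^TW .$$

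The diagonal blocks can be arbitrarily large, so no error bound free of $D$ is possible. One can still match the effect of perturbing $\mathbf b$ and $\mathbf c$ separately by a relative amount $u$ in norm, up to a moderate factor.

**Theorem 5.** *Assume A1, A2 and $u\le(mK)^{-\alpha}$, for a suitable absolute constant $\alpha$. With the cost stated in Theorem 2, one can compute $\hat{\mathbf x}$ and $\hat{\mathbf y}$ such that*

$$\|\hat{\mathbf x}-\mathbf x\|\le u(mK)^\alpha\big(\|\Xi_{11}\|\,\|\mathbf b\|+\|\Xi_{12}\|\,\|\mathbf c\|\big),$$

$$\|\hat{\mathbf y}-\mathbf y\|\le u(mK)^\alpha\big(\|\Xi_{21}\|\,\|\mathbf b\|+\|\Xi_{22}\|\,\|\mathbf c\|\big).$$

*Proof.* Again take $\|A\|=1$. Section 6 finds $B$. Replace the rows of $A$ outside $B$ by zeros. The resulting matrix can be factored along the same tree, and its condition number is at most $K$ by (3). So, for any $\mathbf f$, we can compute the vector supported on $B$ that $A^T$ maps to $\mathbf f$, with error a small multiple of $\|\mathbf f\|$. Let $\mathbf x_0$ be this vector for $\mathbf f=\mathbf c$. We treat the four products separately.

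Theorem 2 computes $\Xi_{21}\mathbf b$, and $\|\Xi_{21}\|\ge1$ because $\Xi_{21}A=-I$.

Next, $\Xi_{12}\mathbf c=P^T\mathbf x_0$. By Theorem 3, $-P$ is a submatrix of $M^{-1}$. One solve with $M^T$ gives the product with error a small multiple of $\|\mathbf c\|$. Also $\|\Xi_{12}\|\ge1$.

We have $\Xi_{22}\mathbf c=-\Xi_{21}D\mathbf x_0$. Let $j$ be the last index in $B$. Theorem 2 computes this product with error a small multiple of $d_j\|\mathbf c\|$. Some vector $A\mathbf v$ has leading index $j$, and then $\mathbf v^TA^TWA\mathbf v\le w_j\|\mathbf v\|^2$. Hence $\|\Xi_{22}\|\ge d_j$.

Finally, let $i$ be the first index outside $B$. If there is none, $\Xi_{11}=0$. The hybrid system gives $\mathbf h=D\Xi_{11}\mathbf b$ with error a small multiple of $\|\mathbf b\|$. Divide by $D$ on the rows outside $B$, and recover the entries on $B$ from $A^T\Xi_{11}\mathbf b=\mathbf 0$. The error is a small multiple of $w_i\|\mathbf b\|$. Row $i$ depends on earlier rows, so $A^T$ has a nonzero null vector $\mathbf v$ supported on $\{1,\dots,i\}$. Since $\Xi_{11}D\mathbf v=\mathbf v$ and $\|D\mathbf v\|\le d_i\|\mathbf v\|$, we have $\|\Xi_{11}\|\ge w_i$. ∎

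In finite element problems $D$ is often block diagonal. Theorem 1 then no longer bounds $\gamma=\|P\|$. This number must appear in an error bound, since $-P$ maps $\mathbf b$ to $A\mathbf y$. The relative scales of the blocks enter our bound in no other way.

**Theorem 6.** *Assume A1 and A3. Let $D$ be block diagonal, with symmetric positive definite blocks of condition number at most $\nu$. Suppose the rows of each block are children of a single front. Then Theorem 2 holds with $K$ replaced by $K\nu\gamma$, both in the hypothesis on $u$ and in (4).*

*Proof.* Write $D=D_0\Lambda$, where $D_0$ is diagonal and equals, on each block, the trace of that block. Then $\|\Lambda\|\le1$ and $\|\Lambda^{-1}\|\le m\nu$. Construct the transfer matrices and the operation $\sharp$ using $D_0$. Replace (9) by

$$\Lambda\mathbf h-\mathbf z=\mathbf b .$$

The fronts still have order $O(k_t)$, and the solution has $\mathbf z=A\mathbf y$ and $\mathbf h=D_0\mathbf x$.

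Repeat the proof of Theorem 3, allowing powers of $\nu\gamma$ in moderate bounds. Now $\mathbf f=(\Phi^\sharp)^T\Lambda^{-1}\Phi\boldsymbol\zeta$. With $\mathbf v$ chosen as before,

$$\Phi^TD^{-1}(\Phi\boldsymbol\zeta-\Lambda\mathbf v)=\mathbf 0 .$$

Thus $\Phi\boldsymbol\zeta=P\Lambda\mathbf v$ is moderate. The rest of the argument is unchanged. ∎

## 9 Open questions

1. How small can $\alpha$ be? Our analysis loses more powers of $K$ than the analyses of the dense methods. We have not tested the algorithm numerically, and do not know how much of this loss is real.

2. For some sparsity patterns, Cholesky factorization of $A^TWA$ is much cheaper than $\operatorname{work}(\mathcal T)$. Can a stable method match its operation count for every pattern and every ordering?

3. Theorem 3 shows that iterative methods applied to $M^TM$ converge at a rate depending only on $A$. Building $M$, however, costs as much as factoring it. For which matrices other than those of Section 7 can a well-conditioned sparse system be built in nearly linear time?
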